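# Finding a Nearly Closest Ultrametric, Tree or Network to a Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a metric $d$, we seek the ultrametric $t$ of least net multiplicative distortion $\sum_{i<j}\max\{t_{ij}/d_{ij},\,d_{ij}/t_{ij}\}$, where distances may shrink as well as grow. The best known approximation ratio was a large constant. We give a randomized $(1+\varepsilon)$-approximation algorithm whose running time is a function of $\varepsilon$ times a fixed polynomial. We also show that a random sample of constant size determines the optimal average distortion to within $\varepsilon$.

Both results remain true when every term is raised to a fixed power $1\le q<2$. They also hold when the target is a tree metric, an $\ell_1$ metric, or the metric of a graph from a fixed proper minor-closed family that is closed under adding leaves, such as the planar graphs. For ultrametrics, unless $\mathsf P=\mathsf{NP}$, there is no approximation scheme if $q>2$, if distances may not shrink, or (already for $q=1$) if $d$ need not be a metric.

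Keywords: ultrametric, tree metric, approximation scheme, average distortion, phylogenetic reconstruction

---

## 1. Introduction

A metric $t$ is an *ultrametric* if $t_{ij}\le\max\{t_{ik},t_{kj}\}$ for all points $i,j,k$, and a *tree metric* if it records path lengths in an edge-weighted tree. Both are models of evolution. Species that evolve at a common rate are separated by an ultrametric, while unequal rates give a tree metric. When genes pass between lineages, the tree is replaced by a sparse network or by a weighted system of splits. Measured distances fit none of these models exactly. Since they can span many orders of magnitude, it is natural to judge a fit by the ratios between fitted and measured distances.

Di Summa, Pritchard and Sanità [1] studied the sum of these ratios. They gave an $O(\log n)$-approximation for ultrametrics on $n$ points, and asked whether their work extends to tree metrics. When the data form a metric, a constant ratio follows from an embedding theorem of Abraham, Bartal and Neiman [2]. That theorem gives one bound for all metrics, so it does not tell us whether a given data set has a good fit. We show that for metric data one can come arbitrarily close to the best fit, in all of the models above.

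### 1.1. Problem description

The input is a symmetric rational function $d$ on $V=\{1,\dots,n\}$, with $d_{ii}=0$ and $d_{ij}>0$ for $i\ne j$. Unless stated otherwise, $d$ is a metric. The output is a metric $t$ on $V$, in which zero distances are allowed, from a fixed *target class* $\mathcal C$. We consider the following classes:

- ultrametrics;
- $\ell_1$ metrics, that is, non-negative combinations of cut metrics;
- $\mathcal F$-metrics, obtained by mapping $V$ to the vertices of a connected graph in $\mathcal F$ with non-negative edge lengths and taking shortest-path distances.

Here $\mathcal F$ is any minor-closed family that contains the trees, excludes some graph, and is closed under attaching a leaf. Forests give the tree metrics. Other examples are the planar graphs and the graphs of treewidth at most a fixed positive constant.

Let $\Delta_{ij}=\max\{t_{ij}/d_{ij},\,d_{ij}/t_{ij}\}\in[1,\infty]$. For a fixed rational $q\ge1$ we minimize
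$$\operatorname{dist}(t)=\sum_{i<j}\Delta_{ij}^{\,q},$$
and we call the minimum OPT. The case $q=1$ is the net multiplicative distortion of [1]. We work in their *unrestricted* model; the *non-contractive* model adds the constraint $t\ge d$.

Constants in $O(\cdot)$ depend only on $q$. A quantity is *bounded* if it has an upper bound depending only on $q$, $\mathcal C$ and the stated parameters. An algorithm is *efficient* if its running time is a bounded multiple of a fixed polynomial in the input size. Powers are computed to polynomially many bits, and we ignore the resulting error.

### 1.2. Our results and techniques

For metric input, $1\le q<2$ and each target class, we give an efficient randomized $(1+\varepsilon)$-approximation algorithm (Theorem 11). Under the same hypotheses, $\mathrm{OPT}/\binom n2$ is within $\varepsilon$ of its value on a random subset of bounded size, with probability $1-\varepsilon$ (Theorem 12). Neither result restricts the *spread* of $d$, the ratio of its largest to its smallest distance. The dependence on $\varepsilon$ is a tower of exponentials of constant height, so the algorithm is not practical.

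For ultrametrics, each hypothesis is needed, apart from the borderline value $q=2$ in Theorem 11. There is no approximation scheme in the non-contractive model, for $q>2$, or for non-metric input with $q=1$, unless $\mathsf P=\mathsf{NP}$. The sampling theorem fails for every $q\ge2$. For non-metric input and $q=1$, we also note that tree metrics admit an $O(\sqrt{\log n})$-approximation. These results are in Section 5.

Our algorithm first caps every ratio $\Delta_{ij}$ at a constant $M$. The capped problem reduces to a bounded number of dense constraint satisfaction problems (Section 2).

The main difficulty is to remove the cap. Large ratios cannot be avoided: on $n$ evenly spaced points of a line, every ultrametric has a pair with $\Delta_{ij}\ge\sqrt{n-1}$. Nevertheless, we prove that *any* solution can be changed into one whose true cost exceeds the original capped cost by at most $\varepsilon n^2$ (Section 3). We find a range of small scales at which the solution pays very little, and collapse cells of that size onto representative points. We then move the cell boundaries so that the close pairs they separate can be charged to that small payment.

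### 1.3. Related work

For additive $\ell_1$ error, Cohen-Addad et al. [3] gave constant-factor algorithms for ultrametrics and tree metrics. For the *maximum* multiplicative distortion into trees, Bădoiu, Indyk and Sidiropoulos [4] gave an algorithm whose guarantee depends on the spread. Constant factors are known for embedding unweighted graphs into trees or outerplanar graphs [4, 5]. For net multiplicative distortion of a general metric, we know of no earlier approximation scheme for any of our target classes. Parnas and Ron [6] test for ultrametrics and tree metrics by sampling, but they measure the fraction of entries that must change.

The closest algorithmic work concerns relative error in Euclidean space. Demaine et al. [7] discretize the problem and apply an algorithm for dense constraint satisfaction, as we do in Section 2. Their running time is exponential in the spread. Bakshi et al. [8] make this dependence quasi-polynomial, at the price of a weaker guarantee.

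We borrow several other ideas. Measuring scale by the radius of a ball containing a fixed fraction of the points comes from embeddings with slack [9]. Our cells are built by region growing, as in [10]. Choosing one cut radius that is good at all smaller scales is the central idea of [2], and Lemma 9 is a weighted form of it. Lemma 1 is a standard kind of regularity statement; compare [11].

## 2. The capped problem

For $M\ge1$ let $\operatorname{dist}_M(t)=\sum_{i<j}\min\{\Delta_{ij},M\}^q$. Its minimum $\mathrm{OPT}_M$ over $\mathcal C$ is at most OPT. This section does not use the triangle inequality for $d$.

### 2.1. Skeletons

We first show that, at any one scale, a member of $\mathcal C$ has few types of points.

**Lemma 1.** *Let $0<\gamma<1$, and let $t\in\mathcal C$ have $n$ points and diameter at most $D$. The points can be partitioned into a bounded number of parts, depending on $\gamma$, such that any $i,i'$ in one part satisfy $|t_{iv}-t_{i'v}|\le\gamma D$ for all but $\gamma n$ points $v$.*

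*Proof.* Suppose $t$ is an $\ell_1$ metric, which includes the ultrametric case. Scale so that $D=1$. Then $t_{ij}=\|x_i-x_j\|_2^2$ for some vectors of norm at most 1. The matrix $S=\frac1n\sum_v x_vx_v^{\top}$ has trace at most 1. So for $\eta>0$, its eigenvectors with eigenvalue above $\eta$ span a space of dimension at most $1/\eta$.

Partition the points so that, within a part, both $\|x_i\|^2$ and the projection of $x_i$ to this space vary by at most $\sqrt\eta$. For $i,i'$ in one part, the vector $y=x_i-x_{i'}$ satisfies $y^\top Sy\le5\eta$. Since $t_{iv}-t_{i'v}=\|x_i\|^2-\|x_{i'}\|^2-2\langle y,x_v\rangle$, its mean square over $v$ is at most $42\eta$. Take $\eta=\gamma^3/42$ and apply Markov's inequality.

Now let $t$ be an $\mathcal F$-metric, where $\mathcal F$ excludes $K_r$ and $r\ge4$. After an arbitrarily small perturbation and a scaling, the edge lengths are positive integers. Subdividing edges gives an unweighted graph with no $K_r$ minor, and the balls of such a graph have VC-dimension less than $r$ [12]. A set system of bounded VC-dimension on $n$ points splits into a bounded number of classes within which all symmetric differences have size at most $\gamma^2n/2$ [13]. Apply this to the balls of each radius $0,\gamma D,2\gamma D,\dots$ up to $D$, and take the common refinement of the resulting partitions of the centres. There are at most $2/\gamma$ radii. If $|t_{iv}-t_{i'v}|>\gamma D$, then for one of them $v$ lies in exactly one of the balls around $i$ and $i'$. □

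Let $\oplus$ denote $\max$ when $\mathcal C$ is the class of ultrametrics, and $+$ otherwise. A *skeleton* is a finite metric $w\in\mathcal C$. A *placement* gives each $i\in V$ a skeleton point $s_i$ and a pendant length $b_i\ge0$. It defines a member of $\mathcal C$ with distances
$$b_i\oplus w(s_i,s_j)\oplus b_j\qquad(i\ne j).$$

**Lemma 2.** *Let $\gamma>0$ be small and $t\in\mathcal C$. Some placement on a skeleton of bounded size, depending on $\gamma$, gives distance $(1\pm O(\gamma))t_{ij}$ to all but $O(\gamma n^2)$ pairs $ij$.*

*Proof.* Draw $\lceil1/\gamma\rceil$ independent uniform points of $V$, forming a set $Z$. Let $z_i\in Z$ be $t$-nearest to $i$, and let $h_i=t(i,z_i)$. One more uniform point is strictly closer to $i$ than all of $Z$ with probability at most $\gamma$. So we can fix $Z$ such that all but $\gamma n^2$ pairs satisfy $t_{ij}\ge\max\{h_i,h_j\}$.

For $z\in Z$ and an integer $p$, consider the *group* $\{i: z_i=z,\ 2^{p-1}<h_i\le2^p\}$ and the *annulus* $\{v:\gamma2^p\le t_{zv}\le2^p/\gamma\}$. Call the group *crowded* if its annulus meets $Z$ or has more than $\gamma n$ points. A point lies in $O(\log(1/\gamma))$ annuli around $z$, so the number of crowded groups is bounded.

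We choose $s_i\in V$ and $b_i$ so that, for each $i$,
$$\bigl|\,b_i\oplus t(s_i,v)-t_{iv}\bigr|=O(\gamma)(h_i+t_{iv})\quad\text{for all }v\in Z\text{ and all but }\gamma n\text{ other }v. \tag{1}$$

If $i$ is in no crowded group, set $s_i=z_i$ and $b_i=h_i$. When $h_i=0$ there is no error. Otherwise, for $v$ outside the annulus, one of $h_i$ and $t(z_i,v)$ is at most $2\gamma$ times the other. Then (1) follows from the triangle inequality.

For a crowded group, apply Lemma 1 with parameter $\gamma^2$ to the ball $B=\{v:t_{zv}\le2^p/\gamma\}$. Refine the resulting partition of the group by the values $\lfloor t_{iv}/(\gamma2^p)\rfloor$ for $v\in Z\cap B$. Refine it again so that no part has more than $\lceil\gamma n\rceil$ points. The number of parts remains bounded. Independently choose a uniform representative in each part. For $i$ in that part, let $s_i$ be the representative and $b_i=0$. Then (1) holds inside $B$ by construction. Outside $B$ the error is at most $2^{p+1}=O(\gamma)t_{iv}$.

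The skeleton is the restriction of $t$ to the points $s_i$. For a pair with $t_{ij}\ge\max\{h_i,h_j\}$, apply (1) to $j$ with $v=i$, and then to $i$ with $v=s_j$. If both applications are valid, then
$$b_i\oplus t(s_i,s_j)\oplus b_j=\bigl(t(i,s_j)\oplus b_j\bigr)\pm O(\gamma)t_{ij}=(1\pm O(\gamma))t_{ij}.$$
The first application fails for at most $\gamma n^2$ pairs, and at most $\gamma n^2$ pairs lie in a common part. For the remaining pairs, either $s_j\in Z$, or $s_j$ is uniform in the part of $j$ and independent of $s_i$. So the second application fails for at most $\gamma n^2$ of them in expectation. □

### 2.2. Fixing the lengths in advance

For each $k$, the $k$-point skeletons are described by a finite, computable list of *shapes*. A shape has non-negative length variables $\ell_e$, and specifies each distance by a formula
$$w(s,s')=\min_{P\in\mathcal P(s,s')}\ \bigoplus_{e\in P}\ell_e,$$
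where $\mathcal P(s,s')$ is a family of sets of variables. Every choice of lengths gives a member of $\mathcal C$.

For ultrametrics, a shape is a spanning tree and $P$ is the path from $s$ to $s'$; a minimum spanning tree represents any ultrametric in this way. For $\ell_1$ metrics there is one variable per cut. For $\mathcal F$-metrics, a shape is a graph in $\mathcal F$ with $O(k^4)$ vertices. This suffices because the distances among $k$ vertices of a weighted graph are realized exactly in a reweighted minor of that size [14].

Given a multiset of positive numbers, call a finite set $Q$ of positive numbers a *$\beta$-quantile set* if every interval disjoint from $Q$ contains at most a $\beta$ fraction of the multiset. Sorting gives one of size at most $1/\beta$.

**Proposition 3.** *For all $M\ge1$ and $\varepsilon>0$ there are $k$, $\beta>0$ and a finite set $\Lambda$ of rationals with the following property. Let $Q$ be a $\beta$-quantile set of all input distances, and let $Q_i$ be one of the distances from $i$ to the other points. Then some placement on a $k$-point skeleton has capped cost at most $\mathrm{OPT}_M+\varepsilon n^2$, with every $\ell_e\in\Lambda\cdot Q$ and every $b_i\in\Lambda\cdot Q_i$.*

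*Proof.* Apply Lemma 2 to an optimal solution of the capped problem. This gives a placement $t$ of capped cost $\mathrm{OPT}_M+O(\gamma M^qn^2)$. Let $m$ bound the number of variables in its shape. Choose $R=(1+\gamma)^{p_0}\ge(m+2)M/\gamma$, and set
$$\beta=\gamma/(m+1),\qquad\Lambda=\{0\}\cup\{(1+\gamma)^p:p\in\mathbb Z,\ |p|\le p_0\}.$$
Round every skeleton length and pendant length $\ell$ down to the nearest permitted value $\ell'$. This gives $t'\le t$.

Call the rounding of $\ell$ *harmless* for the pair $ij$ if
$$\ell'\ge\ell/(1+\gamma),\qquad\text{or}\qquad\ell\le d_{ij}/R,\qquad\text{or}\qquad\ell'\ge Md_{ij}.$$
If the first condition fails, then $Rx\le\ell'\le\ell\le x'/R$ for consecutive elements $x<x'$ of the relevant quantile set, where we allow $x=0$ and $x'=\infty$. The rounding is then harmless unless $x<d_{ij}<x'$. So for all but $(m+1)\beta n^2=\gamma n^2$ pairs $ij$, the roundings of $b_i$, $b_j$ and all $\ell_e$ are harmless.

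Take such a pair. If $t_{ij}\notin(d_{ij}/M,\,Md_{ij})$, its capped cost was already maximal. Otherwise, no length in a set attaining the minimum for $t'_{ij}$ satisfies the third condition. Therefore
$$t_{ij}\le(1+\gamma)t'_{ij}+(m+2)d_{ij}/R\le(1+\gamma)t'_{ij}+\gamma t_{ij}.$$
In total the capped cost rises by $O(\gamma M^qn^2)$. Take $\gamma$ to be a small multiple of $\varepsilon/M^q$. □

Once the skeleton and its lengths are fixed, each point has a bounded number of choices $(s_i,b_i)$. We can then use the following known results.

**Theorem 4** (dense constraint satisfaction)**.** *Suppose $n$ variables take values in a finite set $\Sigma$, and each pair of variables has a cost function $\Sigma^2\to[0,1]$. Let $\eta>0$.*

*(a) An assignment of expected cost at most the minimum plus $\eta n^2$ can be found in time $|\Sigma|^{O(1/\eta^2)}\operatorname{poly}(n)$ ([15]; see also [7]).*

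*(b) Let $m\le n$ be large enough in terms of $\eta$ and $|\Sigma|$. With probability at least $1-\eta$, the minimum average cost per pair on $m$ uniformly chosen variables is within $\eta$ of that on all $n$ variables ([16]; this form follows from [17, Theorem 4.1] and the bounded differences inequality).*

## 3. Removing the cap

Throughout this section $d$ is a metric, $1\le q<2$, and $B(i,r)$ is the closed $d$-ball of radius $r$ around $i$.

Abraham, Bartal and Neiman [2] construct in polynomial time an ultrametric $u\ge d$ with the following property. For every $\beta\in(0,1]$, at most $\beta\binom n2$ pairs have $u_{ij}>150\beta^{-1/2}d_{ij}$. The $k$th largest ratio is thus $O(n/\sqrt k)$, and summing gives the next bound.

**Observation 5.** *The sum of $(u_{ij}/d_{ij})^q$ over any set of at most $\beta n^2$ pairs is $O(\beta^{1-q/2}n^2)$. In particular, $\operatorname{dist}(u)=O(n^2)$.*

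Let $\varepsilon$ be rational and sufficiently small in terms of $q$. Set
$$\delta=\varepsilon^{\lceil6/(2-q)\rceil},\qquad K=\lceil1/\delta\rceil,\qquad\sigma_k=\delta^{3\cdot5^k}\ \ (0\le k\le K),\qquad M=\sigma_K^{-9}.$$
Note that $\delta\le\varepsilon^6$ and $\delta^{1-q/2}\le\varepsilon$. Given $t\in\mathcal C$, our goal is a solution of cost at most $\operatorname{dist}_M(t)+O(\varepsilon n^2)$.

We may assume $\operatorname{dist}_M(t)\le\operatorname{dist}(u)=O(n^2)$, since otherwise $u$ will do. We may also assume $\delta n>1$. Otherwise $\operatorname{dist}_M(t)<M^q$, so no pair reaches the cap and $t$ will do.

Let $\rho_i>0$ be the least radius with $|B(i,\rho_i)|\ge\delta n$, and let $\rho_{ij}=\max\{\rho_i,\rho_j\}$. Then
$$|\rho_i-\rho_j|\le d_{ij},\qquad\text{and at most }\delta n^2\text{ pairs have }d_{ij}<\rho_{ij}. \tag{2}$$

### 3.1. Choosing a scale

Given $\sigma$, call a pair *short* if $d_{ij}\le\sqrt\sigma\rho_{ij}$. For a solution $\bar t$, we define ratios that ignore detail below the length $\phi_{ij}=\sigma^2\rho_{ij}$:
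$$e_{ij}=\frac{\bar t_{ij}}{\max\{d_{ij},\phi_{ij}\}},\qquad f_{ij}=\max\left\{e_{ij},\ \frac{d_{ij}}{\max\{\bar t_{ij},\phi_{ij}\}}\right\}.$$

**Lemma 6.** *We can efficiently find $\sigma\in\{\sigma_0,\dots,\sigma_K\}$ and $\pi:V\to V$ such that $\bar t_{ij}:=t_{\pi(i)\pi(j)}$ satisfies:*

*(a) $\bar t_{ij}\le\sigma^{-3}(d_{ij}+6\rho_{ij})$ for all pairs;*

*(b) $\sum_{i<j}f_{ij}^q\le\operatorname{dist}_M(t)+O(\delta n^2)$;*

*(c) the sum of $e_{ij}^q$ over short pairs is $O(\delta n^2)$.*

*Proof.* In this proof, $\Delta$ refers to $t$.

*The scale.* Let $\omega^k_{ij}=\min\{1,\,d_{ij}/(\sigma_k^2\rho_{ij})\}$ if $d_{ij}\le\sqrt{\sigma_k}\rho_{ij}$, and let $\omega^k_{ij}=0$ otherwise. The indices with $\omega^k_{ij}>0$ form an initial segment, and $\omega^{k+1}_{ij}>0$ implies $\omega^k_{ij}\le\sqrt{\sigma_k}$. Hence $\sum_k\omega^k_{ij}\le2$. By averaging, some $k$ satisfies
$$\sum_{i<j}\omega^k_{ij}\min\{\Delta_{ij},M\}^q=O(\delta n^2). \tag{3}$$
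Let $\sigma=\sigma_k$. Then $\sigma\le\delta^3$ and $M\ge\sigma^{-9}$.

*The map.* Put $\Delta_{xx}=1$ and $g(x)=\sum_y\min\{\Delta_{xy},M\}^q$, so that $\sum_xg(x)=O(n^2)$. For $1\le\Gamma\le M$, call $x$ *$\Gamma$-good* if $g(x)<\delta\Gamma^qn/2$. In that case fewer than $\delta n/2$ points $v$ have $\Delta_{xv}>\Gamma$. So if $x$ and $y$ are both $\Gamma$-good, some $v\in B(x,\rho_x)$ has $\Delta_{xv},\Delta_{yv}\le\Gamma$. The triangle inequalities through $v$ give
$$t_{xy}\le\Gamma(d_{xy}+2\rho_x),\qquad d_{xy}\le\Gamma t_{xy}+2\Gamma^2\rho_x.$$

Call a point *bad* if it is not $\sigma^{-3}$-good. There are $O(\sigma^{3q}n/\delta)$ bad points. For bad $i$, let $\pi(i)$ minimize $g$ over $B(i,\rho_i)$. Then $g(\pi(i))=O(n/\delta)$, so $\pi(i)$ is $\Gamma_0$-good for some $\Gamma_0=O(\delta^{-2})\le\sigma^{-3}$. For all other points let $\pi(i)=i$.

We always have $d(i,\pi(i))\le\rho_i$ and $\rho_{\pi(i)}\le2\rho_i$. So whenever $\pi(i)$ and $\pi(j)$ are $\Gamma$-good,
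$$\bar t_{ij}\le\Gamma(d_{ij}+6\rho_{ij}),\qquad d_{ij}\le\Gamma\bar t_{ij}+6\Gamma^2\rho_{ij},\qquad f_{ij}\le7\Gamma^2\sigma^{-2}. \tag{4}$$
Taking $\Gamma=\sigma^{-3}$ proves (a). It also shows that $f_{ij}\le7\sigma^{-8}\le M$ for every pair.

*The cost.* Call a pair *exceptional* if it has a bad point or has $\Delta_{ij}>M$. We bound the sum of $f_{ij}^q$ over exceptional pairs in three cases.

- Neither point is bad. There are $O(n^2/M^q)$ such pairs, each with $f_{ij}\le7\sigma^{-8}$. They contribute $O(\sigma^qn^2)$.
- Only $i$ is bad. Let $x=\pi(i)$. Since $|d_{xj}-d_{ij}|\le\rho_i$, we have $f_{ij}\le2\sigma^{-2}\Delta_{xj}$. Also $f_{ij}\le M$, so the sum over $j$ is at most $(2\sigma^{-2})^qg(x)$. These pairs contribute $O(\sigma^q\delta^{-2}n^2)$.
- Both points are bad. There are $O(\sigma^{6q}\delta^{-2}n^2)$ such pairs, and (4) with $\Gamma_0$ gives $f_{ij}=O(\delta^{-4}\sigma^{-2})$.

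Since $\sigma\le\delta^3$, each case contributes $O(\delta n^2)$. Every other pair has $\bar t_{ij}=t_{ij}$ and $f_{ij}\le\Delta_{ij}\le M$, which gives (b). If such a pair is short, then $e_{ij}\le\omega^k_{ij}\Delta_{ij}$, so (3) gives (c). □

### 3.2. Growing cells

Algorithm 1 partitions $V$ into *cores*, each surrounded by a *halo* that has only slightly more points. It stops at the latest when $r$ falls below $\sigma$ times the least input distance, so it is efficient.

> **Algorithm 1:** Growing cells.
>
> $U\leftarrow V$; $r\leftarrow\max_{i,j}d_{ij}$
> **while** $U\ne\varnothing$ **do**
> &emsp;**while** some $z\in U$ has $r\le\sigma\rho_z$ and $|B(z,(1+\varepsilon)r)\cap U|\le(1+\varepsilon)^{11}|B(z,r)\cap U|$ **do**
> &emsp;&emsp;create a cell with centre $z$, radius $r$, core $B(z,r)\cap U$ and halo $B(z,(1+\varepsilon)r)\cap U$
> &emsp;&emsp;remove the core from $U$
> &emsp;$r\leftarrow r/(1+\varepsilon)$

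Number the cells in order of creation. Cell $a$ has centre $z_a$, radius $r_a$, core $C_a$ and halo $H_a\supseteq C_a$, with $|H_a|\le(1+O(\varepsilon))|C_a|$. Let $U_a$ be the set $U$ just before its creation, and write $\hat\rho_a=\rho_{z_a}$. Very small cells arise only where few points remain.

**Lemma 7.** *For every cell $a$ and every $\ell\ge r_a$, we have $|B(z_a,\ell)\cap U_a|\le2\bigl(\ell/(\sigma\hat\rho_a)\bigr)^{11}n$.*

*Proof.* For a radius $r>r_a$ used by the algorithm, let $m(r)=|B(z_a,r)\cap U|$ at the end of the round with radius $r$. If $r\le\sigma\hat\rho_a$, then $z_a$ fails the size test at that moment. Since $U$ only shrinks, $m(r)\le(1+\varepsilon)^{-11}m((1+\varepsilon)r)$. Iterating until the radius exceeds $\sigma\hat\rho_a$ gives $m(r)\le(r/(\sigma\hat\rho_a))^{11}n$. For $\ell\le\sigma\hat\rho_a$, apply this to the least radius $r>\ell$. For larger $\ell$ the claim is trivial. □

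Define
$$\lambda_a=4\max\{r_a,\sigma^2\hat\rho_a\}\le4\sigma\hat\rho_a.$$
Every $i\in H_a$ satisfies
$$d(i,z_a)\le2r_a\le\lambda_a/2,\qquad\hat\rho_a/2\le\rho_i\le2\hat\rho_a,\qquad\sigma^2\rho_i\le\lambda_a/2. \tag{5}$$

For $a<b$ let $D_{ab}=d(z_a,z_b)$. By construction $r_b\le r_a<D_{ab}$, and (2) gives $\lambda_b\le\lambda_a+4\sigma^2D_{ab}$. Call the two cells *far* if $D_{ab}\ge\lambda_a/\varepsilon$, and *near* otherwise. Far cells have $\lambda_a,\lambda_b\le2\varepsilon D_{ab}$. Near cells have $\lambda_b\le2\lambda_a$.

We will place cell $a$ at the position of a representative $c_a\in C_a$. Put $J_{ab}=\bar t(c_a,c_b)+3\lambda_a$, and define
$$X=\sum_{a<b\text{ far}}|C_a||C_b|\,f_{c_ac_b}^{\,q},\qquad Y=\sum_{a<b\text{ near}}|C_a||C_b|\,(J_{ab}/D_{ab})^q.$$

**Lemma 8.** *We can efficiently choose representatives with $X+\varepsilon^{-3}Y\le\operatorname{dist}_M(t)+O(\varepsilon n^2)$.*

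*Proof.* Choose them independently and uniformly. Each term depends on only two representatives, so the method of conditional expectations applies, and it suffices to bound the mean. The cores partition $V$, so Lemma 6(b) gives $\mathbb EX\le\operatorname{dist}_M(t)+O(\delta n^2)$. We show that $\mathbb EY=O(\delta n^2)$.

Let $a<b$ be near, $x\in C_a$ and $y\in C_b$. Then $d_{xy}\le3D_{ab}\le24\sigma\rho_x/\varepsilon$, so the pair $xy$ is short.

Suppose first that $r_a\ge\sigma^2\hat\rho_a$. Then $\phi_{xy}\le\lambda_a=4r_a\le4D_{ab}$ by (5), and hence
$$(\bar t_{xy}+3\lambda_a)/D_{ab}\le4e_{xy}+12.$$
By Lemma 6(c) and (2), all such cells $a$ together contribute $O(\delta n^2)$.

Suppose now that $r_a<\sigma^2\hat\rho_a$, so that $\lambda_a=4\sigma^2\hat\rho_a$. Lemma 6(a) gives $J_{ab}=O(\sigma^{-3}\hat\rho_a)$. Group the near cells $b>a$ according to $\ell/2\le D_{ab}<\ell$, where $\ell=2^{-p}\lambda_a/\varepsilon$ and $p=0,1,\dots$. A non-empty group has $\ell>r_a$, and its cores lie in $B(z_a,2\ell)\cap U_a$. By Lemma 7,
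$$\sum_b|C_b|\Bigl(\frac{J_{ab}}{D_{ab}}\Bigr)^q=O(n)\sum_\ell\Bigl(\frac{\ell}{\sigma\hat\rho_a}\Bigr)^{11}\Bigl(\frac{\hat\rho_a}{\sigma^3\ell}\Bigr)^q=O\bigl(n\,\varepsilon^{-11}\sigma^{11-5q}\bigr)=O(\delta n).$$
The last step uses $11-5q>1$ and $\sigma\le\varepsilon^{12}\delta$. Multiply by $|C_a|$ and sum over $a$. □

### 3.3. Placing the boundaries

The boundary of a core may separate many extremely close pairs, so we move it within the halo. The next lemma shows how.

**Lemma 9.** *Let $\mu$ and $\nu$ be finitely supported non-negative weight functions on $\mathbb R$, with total weights $|\mu|$ and $|\nu|$. Every interval of length $h>0$ contains a point $\theta$ such that*
$$\sum_{x\le\theta<y}\frac{\mu(x)\nu(y)}{(y-x)^q}=O(h^{-q})\,|\mu|\,|\nu|.$$

*Proof.* The left side is at most
$$\Bigl(\sum_x\mu(x)|x-\theta|^{-q/2}\Bigr)\Bigl(\sum_y\nu(y)|y-\theta|^{-q/2}\Bigr).$$
Take $\theta$ uniform in the interval. Since $q/2<1$, the two factors have means $O(h^{-q/2})|\mu|$ and $O(h^{-q/2})|\nu|$. With positive probability, neither exceeds three times its mean. □

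The left side changes only at points of the supports, so the best $\theta$ can be found by enumeration.

Fix a cell $a$. Let $\mu$ put weight 1 at $d(z_a,i)$ for each $i\in H_a$. Let $\nu$ put weight $J_{ab}^q$ at $d(z_a,j)$ for each $b>a$ with $D_{ab}<8r_a$ and each $j\in H_b$; all such cells $b$ are near $a$. Weights at the same point are added. Choose $\theta_a\in[r_a,(1+\varepsilon)r_a]$ by Lemma 9.

Assign each point $i$ to the first cell $a$ with $d(z_a,i)\le\theta_a$. Such a cell exists because $i$ lies in some core. Let $A_a$ be the set of points assigned to $a$. A point of $A_a$ lies in no earlier core, so $A_a\subseteq H_a$.

For $i\in A_a$ and $j\in A_b$, define
$$t'_{ij}=\begin{cases}\min\{u_{ij},\lambda_a\},&a=b,\\ \max\{\bar t(c_a,c_b),\lambda_a,\lambda_b\},&a\ne b,\text{ for ultrametrics},\\ \bar t(c_a,c_b)+(\lambda_a+\lambda_b)/2,&a\ne b,\text{ for the other classes.}\end{cases}$$

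We check that $t'\in\mathcal C$. For ultrametrics, the inequality is inherited from $u$ on a triple inside one set, and from $\bar t$ on a triple meeting three sets. If exactly two points of a triple lie in $A_a$, the other two distances are equal and at least $\lambda_a$. For the other classes, realize $\min\{u,\lambda_a\}$ on $A_a$ by a rooted tree with all leaves at depth $\lambda_a/2$, and attach its root at the position of $\pi(c_a)$. Both $\ell_1$ metrics and $\mathcal F$-metrics are closed under attaching trees.

**Proposition 10.** *For $1\le q<2$ and $\varepsilon>0$ there is an $M$ with the following property. Given a metric $d$ and $t\in\mathcal C$, we can efficiently compute $t'\in\mathcal C$ with $\operatorname{dist}(t')\le\operatorname{dist}_M(t)+\varepsilon n^2$. In particular, $\mathrm{OPT}_M\le\mathrm{OPT}\le\mathrm{OPT}_M+\varepsilon n^2$.*

*Proof.* We prove the bound with $O(\varepsilon)$ in place of $\varepsilon$, for the solution $t'$ above.

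*Pairs within one set $A_a$.* By (5), $d_{ij}\le\lambda_a<\rho_i$. So $d_{ij}\le t'_{ij}\le u_{ij}$, and by (2) there are at most $\delta n^2$ such pairs. By Observation 5 they cost $O(\varepsilon n^2)$.

*Pairs in far cells.* Let $i\in A_a$, $j\in A_b$, $x=c_a$ and $y=c_b$. Both $d_{ij}$ and $d_{xy}$ equal $(1\pm\varepsilon)D_{ab}$. By (5) we have $\phi_{xy}\le\max\{\lambda_a,\lambda_b\}/2\le d_{xy}$, and
$$\max\{\bar t_{xy},\phi_{xy}\}\le t'_{ij}\le\bar t_{xy}+O(\varepsilon)D_{ab}.$$
So the pair costs at most $(1+O(\varepsilon))f_{xy}^q+O(\varepsilon)$. Since $|A_a|\le(1+O(\varepsilon))|C_a|$, these pairs cost at most $(1+O(\varepsilon))X+O(\varepsilon n^2)$ in total.

*Pairs in near cells.* Let $i\in A_a$ and $j\in A_b$ with $a<b$. Then $d_{ij}\le2\lambda_a/\varepsilon<\rho_i$ and $\lambda_a/2\le t'_{ij}\le J_{ab}$. There are at most $\delta n^2$ such pairs, each with $d_{ij}/t'_{ij}\le4/\varepsilon$. So the contracted ones cost $O(\varepsilon n^2)$.

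It remains to sum $(J_{ab}/d_{ij})^q$. If $D_{ab}\ge8r_a$, then $d_{ij}\ge D_{ab}/2$, and these terms total $O(Y)$. For the other cells $b$, the assignment rule gives $d(z_a,i)\le\theta_a<d(z_a,j)$, and we have $d_{ij}\ge d(z_a,j)-d(z_a,i)$. By the choice of $\theta_a$, the total for a fixed $a$ is
$$O\bigl((\varepsilon r_a)^{-q}\bigr)\,|H_a|\sum_{b>a,\ D_{ab}<8r_a}|H_b|\,J_{ab}^q.$$
Summing over $a$ gives $O(\varepsilon^{-2})Y$.

Altogether, $\operatorname{dist}(t')\le(1+O(\varepsilon))(X+\varepsilon^{-3}Y)+O(\varepsilon n^2)$. Now apply Lemma 8 and use $\operatorname{dist}_M(t)=O(n^2)$. □

## 4. Approximation and sampling

Combining the last two sections gives our main results.

**Theorem 11.** *Fix $1\le q<2$ and a target class from Section 1.1. For every $\varepsilon>0$ there is an efficient randomized algorithm that, given a metric $d$, outputs $t\in\mathcal C$ with $\mathbb E\operatorname{dist}(t)\le(1+\varepsilon)\mathrm{OPT}$ in the unrestricted model.*

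*Proof.* Take $M$ from Proposition 10, and compute quantile sets of bounded size for Proposition 3. There is a bounded number of skeletons with permitted lengths. For each one, use Theorem 4(a) to find a placement whose expected capped cost is within $\varepsilon n^2$ of the best permitted placement. The best solution found has expected capped cost at most $\mathrm{OPT}_M+2\varepsilon n^2$. Proposition 10 turns it into a solution of expected cost at most $\mathrm{OPT}+3\varepsilon n^2$. Since $\mathrm{OPT}\ge\binom n2\ge n^2/4$, rescaling $\varepsilon$ finishes the proof. □

For $S\subseteq V$, let $\operatorname{avg}(S)$ be the optimum for the restriction of $d$ to $S$, divided by $\binom{|S|}2$.

**Theorem 12.** *Fix $1\le q<2$ and a target class from Section 1.1. For every $\varepsilon>0$ there is an $m$ such that, for every metric on $n\ge m$ points, a uniformly random $m$-point subset $S$ satisfies $|\operatorname{avg}(S)-\operatorname{avg}(V)|\le\varepsilon$ with probability at least $1-\varepsilon$.*

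*Proof.* Proposition 10 applies to both $V$ and $S$ with the same $M$. So it suffices to treat the capped value $\operatorname{avg}_M$, with error $O(\varepsilon)$. Each event below has probability tending to 1 as $m$ grows, uniformly over the input.

Restrict an optimal capped solution from $V$ to $S$. The bounded differences inequality gives $\operatorname{avg}_M(S)\le\operatorname{avg}_M(V)+\varepsilon$.

For the converse, take $\beta$ from Proposition 3. Fix $(\beta/2)$-quantile sets $Q$ and $Q_i$ for $V$, each of size at most $2/\beta$. Then $Q$ and the $Q_i$ with $i\in S$ are $\beta$-quantile sets for $S$. Indeed, there are $O(m/\beta)$ intervals to check, and each fails with probability $e^{-\Omega(\beta^2m)}$.

Proposition 3 now gives a placement of $S$ with average capped cost at most $\operatorname{avg}_M(S)+O(\varepsilon)$. Its skeleton comes from a bounded list, and neither this list nor the choices available to a point depend on $S$. By Theorem 4(b) and a union bound over the list, some placement of $V$ has average capped cost at most $\operatorname{avg}_M(S)+O(\varepsilon)$. □

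## 5. Dropping the hypotheses

### 5.1. Inapproximability

We begin with the non-contractive model.

**Proposition 13.** *Fix $q\ge1$. In the non-contractive model with metric input, there is a constant greater than 1 within which it is NP-hard to approximate the closest ultrametric, or the closest tree metric.*

*Proof.* Given a graph $G=(V,E)$ with clique number $\omega$, set $d=1$ on edges and $d=2$ on the other pairs. Let $B\le2^qn^2$ be the cost of the solution with all distances 2. Lowering the distances to 1 on a largest clique gives an ultrametric of cost $B-(2^q-1)\binom\omega2$.

Conversely, let $t\ge d$ be a tree metric. The pairs with $t_{ij}<2$ form a subgraph of $G$. This subgraph is an intersection graph of balls in a tree, so it is chordal and has at most $\omega n$ edges. Hence $\operatorname{dist}(t)\ge B-(2^q-1)\omega n$. It is NP-hard to distinguish $\omega\ge n/4$ from $\omega\le n/100$ [18], and the optimal costs in these cases are separated by $\Omega(n^2)$. □

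The other two reductions start from the 3-terminal cut problem.

**Lemma 14.** *For some constant $\gamma>0$ the following is NP-hard. Given a connected multigraph with $m$ edges, pairwise adjacent terminals $1,2,3$, and a positive integer $P\le m$, distinguish between two cases.*

- *Yes: some partition into three parts, one per terminal, cuts at most $P$ edges.*
- *No: every ultrametric $v$ that separates the terminals satisfies*
$$\Psi(v):=\Bigl(\sum_{e}v_e\Bigr)\Bigl(\frac1{v_{12}}+\frac1{v_{13}}+\frac1{v_{23}}\Bigr)\ge3(1+\gamma)P.$$

*Proof.* By the reduction from Max Cut in [19], there is $\gamma_0\in(0,1]$ for which the following is NP-hard. Given a graph and an integer $c$ between 1 and its number of edges, decide whether its least 3-terminal cut has size at most $c$ or at least $c'=(1+\gamma_0)c$. Add $W=\lceil2/\gamma_0\rceil c$ edges between each two terminals, discard components without terminals, and let $P=3W+c$. The first case gives a yes-instance.

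In the second case, let the terminal distances be $a\le b=b$, and put $y=1-a/b$. The original edges with $v_e\ge a$ form a 3-terminal cut. Therefore
$$\Psi(v)\ge\bigl(ac'+W(a+2b)\bigr)\Bigl(\frac1a+\frac2b\Bigr)\ge c'(3-2y)+W(9+2y^2)\ge9W+3c'-\frac{c'^2}{2W}\ge3P+2\gamma_0c.$$
The ratio $c/P$ is a constant. □

**Proposition 15.** *In the unrestricted model, it is NP-hard to approximate the closest ultrametric within some constant greater than 1 in each of these settings: (a) metric input and any fixed $q>2$; (b) arbitrary input and $q=1$.*

*Proof.* We reduce from Lemma 14. Asymptotic notation refers to $m\to\infty$.

(a) Since $q>2$, there is an integer $\kappa$ with $\sum_{i,j\ge0}(\kappa+i+j)^{-q}\le1$. Choose $N\ge\kappa$, polynomial in $m$, such that $N+1$ is a power of 2 and $N^{q/2-1}\ge m^{2q+2}$. Let $h=1/(2N+\kappa)$.

Replace each edge by a *wire* of length 1. It consists of two halves, each made of $N$ steps of length $h$, joined by a middle link of length $\kappa h$. Let $d$ be the shortest-path metric. The sum of $d^{-q}$ over pairs of interior points on opposite halves of one wire is
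$$\alpha=h^{-q}\sum_{0\le i,j<N}(\kappa+i+j)^{-q}=\Theta(N^q),\qquad\text{with }\alpha\le h^{-q}.$$
Let $L=\lceil\sqrt{\alpha P/3}\rceil$. Enlarge each terminal to a cluster of $L$ twins. Twins are at mutual distance $L^{-5}$ and have the terminal's distances to all other points.

*No-instances.* Let $t$ be an ultrametric of cost at most $8L^2$, and let $v=t^q$. We claim that the pairs on the wire of an edge $xy$ cost at least $\alpha v_{xy}$. If some step of length $h$ has $t$-length at least $t_{xy}$, that step alone costs this much. Otherwise all pairs on opposite halves have $t$-distance exactly $t_{xy}$, and the claim follows from the definition of $\alpha$.

The cost bound forces distances between twins to be at most $8L^{-3}$, and distances between terminals to be at least $1/(8L^2)$. So all $L^2$ pairs between two clusters have the same $t$-distance. Hence
$$\operatorname{dist}(t)\ge3\binom L2+\alpha\sum_ev_e+L^2\Bigl(\frac1{v_{12}}+\frac1{v_{13}}+\frac1{v_{23}}\Bigr)\ge3\binom L2+2L\sqrt{\alpha\Psi(v)}.$$
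This is at least $\bigl(\tfrac32+6\sqrt{1+\gamma}-o(1)\bigr)L^2$.

*Yes-instances.* We construct a solution of cost at most $(\frac32+6+o(1))L^2$. First we define an auxiliary ultrametric $w$, in which twins copy their terminal. Number the points of a half-wire $0,\dots,N$, starting from its graph vertex $x$.

- On one half-wire, let $w_{ij}=2^kh$, where $k$ is least with $\lfloor i/2^k\rfloor=\lfloor j/2^k\rfloor$.
- On different halves at the same vertex $x$, let $w_{ij}=\max\{w_{ix},w_{jx}\}$.
- In all other cases, let $w_{ij}=1$.

Put each half-wire in the part of its vertex. Let $t=1$ between parts, $t=L^{-5}$ between twins, and $t=w/m$ on all other pairs.

Pairs within and between clusters cost $3\binom L2+3L^2$. Interior pairs across the middle links of cut wires cost at most $\alpha P\le3L^2$.

There are $O(mNL)$ remaining pairs. Each has $d/t=O(m^2)$, and each has $t/d=O(1)$ unless both of its points are interior to one wire. These terms total $O(m^{2q+1}NL)=o(L^2)$.

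Finally, we bound the expansion of interior pairs of a wire that lie in the same part. On one half, each of the $(N+1)/2^k$ dyadic cuts at level $k$ contributes $O(2^{kq})$ to $\sum(w/d)^q$, because $q>2$. This gives $O(N^q)$ per half. Pairs across an uncut middle link add $\alpha$. As $t=w/m$, the total over all wires is $O(m^{1-q}N^q)=o(L^2)$.

(b) Let $\alpha=m^8$. Subdivide each edge once, and give both new edges $d$-value $1/\alpha$. Define $L$ as before, and enlarge each terminal to $L$ points at mutual distance $L^{-5}$. Set all other values of $d$ to 1.

The lower bound for no-instances is unchanged, since one of the two steps of each edge $xy$ has $t$-length at least $t_{xy}$. For a yes-instance, put each midpoint in the part of one of its ends. Use distance 1 between parts, $L^{-5}$ within clusters, and $m^{-2}$ elsewhere. The cost is at most $3\binom L2+3L^2+\alpha P+O(\alpha/m+m^3L)=(\frac32+6+o(1))L^2$. □

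### 5.2. The gap of the capped problem for $q\ge2$

**Proposition 16.** *Let $q\ge2$ and $d_{ij}=|i-j|$. The closest ultrametric has cost $\Omega(n^2\sqrt{\log n})$.*

*Proof.* Let $n$ be large and $\operatorname{dist}(t)=Tn^2$. At least $n^2/10$ pairs have $d_{ij}\ge n/2$, and at most $n^2/20$ have $\Delta_{ij}>\sqrt{20T}$. So at least $n^2/20$ pairs have $t_{ij}\ge h:=n/(2\sqrt{20T})$. The relation $t_{ij}<h$ is an equivalence, and none of its classes has more than $19n/20$ points. Hence some union $S$ of classes has $n/20\le|S|\le19n/20$.

Let $100\le k\le n$. Some window of $k$ consecutive points has at least $k/40$ points in $S$, and some window has at least $k/40$ points outside $S$. Sliding one to the other gives a window with both properties. So $\Omega(k^2)$ pairs at distance at most $k$ are separated by $S$. Summation by parts shows that $\sum d_{ij}^{-2}=\Omega(\log n)$ over the separated pairs. Thus $Tn^2\ge h^2\,\Omega(\log n)$, and $T=\Omega(\sqrt{\log n})$. □

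In contrast, $\mathrm{OPT}_M\le M^qn^2$. Also, on any $m$ points the subdominant ultrametric has all ratios at most $m$. So for ultrametrics, Proposition 10 and Theorem 12 both fail for every $q\ge2$.

### 5.3. Non-metric input

Without the triangle inequality, a known embedding theorem still gives a guarantee for tree metrics. We record it because this is the setting of the question in [1].

**Proposition 17.** *For $q=1$ and arbitrary input, the closest tree metric can be approximated in polynomial time within $O(\log n)$ in the non-contractive model, and within $O(\sqrt{\log n})$ in the unrestricted model.*

*Proof.* Minimizing dist over all metrics is a convex program. So we can find a metric $w$ with $\operatorname{dist}(w)\le2\,\mathrm{OPT}$, where $w\ge d$ in the non-contractive model. For any metric and any non-negative weights on its pairs, the algorithm of [20] finds a dominating ultrametric that increases the weighted sum of distances by a factor at most $\alpha=O(\log n)$. With weights $1/d_{ij}$, we obtain $t\ge w$ such that $\sum t_{ij}/d_{ij}\le\alpha\sum w_{ij}/d_{ij}$.

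In the non-contractive model, output $t$. In the unrestricted model, output $t/\sqrt\alpha$. Its cost is at most $\sqrt\alpha\sum(w_{ij}/d_{ij}+d_{ij}/w_{ij})\le2\sqrt\alpha\operatorname{dist}(w)$. □

## 6. Open problems

For metric input, is there an approximation scheme for ultrametrics at $q=2$? For the other target classes the whole range $q\ge2$ remains open. The reduction in Proposition 15(a) does not carry over to them, since a wire can be laid along a path of the target.

Our guarantee amounts to an additive error $\varepsilon$ in the average distortion. It gives no approximation ratio for the excess $\operatorname{dist}(t)-\binom n2$, which is zero on exact data. Can the excess be approximated within a constant factor for tree metrics, when the input is a metric and $q=1$?

Finally, can the cap in Proposition 10 and the sample size in Theorem 12 be made polynomial in $1/\varepsilon$?
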